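\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cX}{\mathcal X}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Local Chaining for Listwise Ranking:\\ Fast Rates for Arbitrary Score Classes, Ties and Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we bound the risk of listwise maximum likelihood over an arbitrary class $\cZ$ of score matrices.
For $n$ complete rankings of $m$ items and bounded scores, Wu, Hsieh and Sharpnack (2018) obtained a Kullback--Leibler (KL) risk of order $\sqrt m\,\log(m)\,g(\cZ)/n$, where $g$ is a global entropy integral.
We replace this by $\tau_\star/n$, where $\tau_\star$ is the fixed point of a local complexity.
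The new bound removes the logarithm for every class, and it can be smaller by a factor $\sqrt m\log m$.
In the Bhattacharyya divergence it holds with absolute constants, for unbounded scores, under misspecification, and for any pattern of ties and missing data.
We transfer it to the KL divergence through a comparison inequality for ranking distributions, whose constant is free of the list length and has the optimal order in the range of the score differences.
A second comparison covers tied ratings and implicit feedback.
We conclude with the minimax rate for every bounded convex class, and with a proof that the nuclear norm estimator behind SQL-Rank is minimax optimal for dense ratings.
\end{abstract}

\section{Introduction}

We study how well maximum likelihood learns the preferences of $n$ users over $m$ items when each user supplies a single ranking, which may be incomplete or contain ties.
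We seek one theorem that applies to every constraint set and gives fast rates when they are available.
We first review what is known.

\subsection{A brief history of listwise risk bounds}

The permutation model of Luce and Plackett \cite{luce,plackett} entered learning to rank through \cite{cao,xia}.
Early generalization bounds treat the lists as independent and identically distributed \cite{lan,tewari}, so they do not cover scores that are personal to each user.
Wu, Hsieh and Sharpnack \cite{wu} allowed the matrix $Z$ of log-weights to range over any class $\cZ$ with bounded entries.
Their main result, \cite[Theorem 2]{wu}, bounds the KL divergence per user between the true and the fitted model:
\begin{equation}\label{eq:wu}
D(Z^\star,\hat Z)=O_{\mathbb P}\Big(\frac{\sqrt m\,\log m}{n}\,g(\cZ)\Big),
\qquad
g(\cZ):=\int_0^\infty\sqrt{\log\mathcal N(u,\cZ,\|\cdot\|_{\infty,2})}\,du .
\end{equation}
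Here $\|Z\|_{\infty,2}^2=\sum_i\|Z_i\|_\infty^2$, and $\mathcal N$ is the covering number (with arbitrary centers).
The theorem requires complete rankings drawn from a member of the class.
Ties and missing data were left open.

Faster rates are known for particular classes.
A score vector shared by all users is treated in \cite{hajek,seshadri,hanxu}, with covariates in \cite{liu} and with partial orders in \cite{khetan}.
For low rank matrices and randomly chosen items, \cite{oh,negahban} obtain rates that are optimal up to logarithms, with constants exponential in the range of the scores.
These arguments use the structure of the class at hand.
For arbitrary scores, \cite{goswami} determines the Fisher information of a ranking within a factor $m-1$, but gives no risk bound.

General likelihood theory \cite{wongshen,birgemassart,vandegeer,grunwald} applies to any class, and most naturally controls a Hellinger-type distance.
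The classical passage from there to the KL divergence costs the logarithm of the largest likelihood ratio.
For a ranking this is of order $m$, even when the scores are bounded.

\subsection{Contributions of this work}

The existing bounds are thus either global, specific to a class, or lossy for long lists.
We prove the following.
\begin{itemize}
\item A localized oracle inequality for every class and every observation scheme (Theorem \ref{thm:main}). Its constants are absolute, and it assumes neither bounded scores nor a correct model.
\item A comparison of the KL and Bhattacharyya divergences of top-$k$ lists (Theorem \ref{thm:lists}). The constant has order $e^\Delta/(1+\Delta)$, where $\Delta$ is the range of the \emph{difference} of the two score vectors. It does not depend on $k$, on $m$, or on the scores themselves.
\item A two-sided estimate of both divergences for tied ratings with bounded scores (Theorem \ref{thm:ties}). This extends the KL bound to ties and missing data, and gives minimax rates.
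\item Examples showing that the order $e^\Delta/(1+\Delta)$ is optimal, that our complexity cannot be replaced by a Gaussian width, and that the comparison fails for unrestricted ties.
\end{itemize}

\section{Methodology}

\subsection{Permutation probability}

Let $X\in\R^{n\times m}$ be a score matrix, let $\phi$ be a positive function, and put $Z=\log\phi(X)$ entrywise.
User $i$ sees a fixed set $\Omega_i\subseteq[m]$ of $m_i\ge2$ items, and the other items are missing.
The ranking $\Pi_i$ of $\Omega_i$ is built from the top.
When the set $R$ remains, the next item is $j\in R$ with probability
\[
\frac{e^{Z_{ij}}}{\sum_{l\in R}e^{Z_{il}}}.
\]
Users are independent.
Let $Z^\circ$ be obtained from $Z$ by subtracting from row $i$ its mean over $\Omega_i$, and then setting the entries outside $\Omega_i$ to zero.
The model depends on $Z$ only through $Z^\circ$.

\subsection{Objective function with ties and missing data}

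We observe $O$, an arbitrary fixed function of $(\Pi_1,\dots,\Pi_n)$, and write $P_Z$ for its law.
Throughout, $k\in[m]$ is such that $O$ depends only on the first $k$ positions of each ranking.
The choice $k=m$ is always valid.
Two schemes are of particular interest.

In \emph{ratings}, $\Pi_i$ is cut into consecutive blocks of prescribed sizes, and we see only which block contains each item.
We write $k_i$ for the number of items above the lowest block.
For $\eta\in(0,1)$, the ratings are \emph{$\eta$-regular} if no block of user $i$, apart from the lowest, has more than $(1-\eta)m_i$ items.
Implicit feedback is the case of two blocks, and it is $\eta$-regular whenever the number of clicks is at most $(1-\eta)m_i$.

In \emph{lists}, all blocks but the lowest are singletons, so we see the first $k_i$ positions in order.
Lists are $\frac12$-regular, and a complete ranking has $k_i=m_i-1$.

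Given a class $\cZ=\log\phi(\cX)$, the estimator is
\begin{equation}\label{eq:mle}
\hat Z\in\arg\min_{Z\in\cZ}\,-\log P_Z(O),
\end{equation}
where we assume that the minimum is attained.
For ratings, $P_Z(O)$ is the sum of the permutation probabilities over all ways to break the ties, so \eqref{eq:mle} is the program in equation (4) of \cite{wu}.

We measure error by the KL and Bhattacharyya divergences
\[
K(P,Q)=\sum_o P(o)\log\frac{P(o)}{Q(o)},\qquad H(P,Q)=-\log\sum_o\sqrt{P(o)Q(o)} .
\]
Both add over independent users, neither increases when the data are coarsened, and $2H\le K$.
The excess risk in \eqref{eq:wu} is $D(Z^\star,Z)=K(P_{Z^\star},P_Z)/n$.

\section{Theory}

Our analysis has two parts.
We show that $K$ is bounded by a multiple of $H$ that does not grow with the length of the lists, and we bound the risk in $H$ by a local complexity.
Constants $c,C$ are positive and absolute unless stated otherwise.
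The relations $\lesssim_{b,\eta}$ and $\asymp_{b,\eta}$ hide constants that depend only on the subscripts.
All proofs are in the Supplement.

\subsection{Generative mechanism and comparison of divergences}

We use the classical representation by exponential clocks \cite{yellott}, in the form of \cite[Theorem 1]{wu}.
If the $Y_{ij}$ are independent exponential variables with rates $e^{Z_{ij}}$, then listing $\Omega_i$ in increasing order of $Y_{ij}$ produces $\Pi_i$.
The clocks let us bound how much one item can contribute to the KL divergence of a whole list.
This leads to our first result.

\begin{theorem}\label{thm:lists}
Suppose that the data are lists. Let $\Delta>0$, and suppose that $U=Z'-Z$ satisfies $|U_{ij}-U_{il}|\le\Delta$ for all $i$ and all $j,l\in\Omega_i$. Then
\[
K(P_Z,P_{Z'})\le\kappa(\Delta)\,H(P_Z,P_{Z'}),\qquad
\kappa(\Delta):=\frac{3(e^\Delta-1)}{\log\big(1+\frac{e^\Delta-1}{4+2\Delta}\big)}\asymp\frac{e^\Delta}{1+\Delta}.
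\]
\end{theorem}

The classical inequality, \eqref{eq:bm} below, gives the constant $4+2k\Delta$ instead.
Theorem \ref{thm:lists} places no restriction on $Z$, so the two models may share item popularities of any magnitude.
With ties we assume bounded scores, and we obtain an explicit formula.
Define the seminorm
\[
|U|^2:=\sum_{i=1}^n\frac{k_i}{m_i}\,\|U_i^\circ\|_2^2 .
\]

\begin{theorem}\label{thm:ties}
Suppose that the data are $\eta$-regular ratings and that $\|Z\|_\infty,\|Z'\|_\infty\le b$. Then
\[
H(P_Z,P_{Z'})\asymp_{b,\eta}K(P_Z,P_{Z'})\asymp_{b,\eta}|Z-Z'|^2 .
\]
\end{theorem}

Up to constants, then, only the fraction of items above the lowest rating matters.
Regular ties among those items cost a constant factor of information.

\subsection{Statistical guarantees}

Let $\Xi\in\R^{n\times m}$ have independent entries with the Laplace density $\frac12e^{-|x|}$.
For a set $T$ of matrices, define
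\[
W(T):=\E\sup_{Z\in T}\langle\Xi,Z^\circ\rangle,\qquad
\Gamma(T):=\inf\Big\{\log N+\max_{a\le N}\,\min\big\{W(T_a),\sqrt k\,g(T_a)\big\}\Big\}.
\]
The infimum is over finite covers of $T$ by nonempty sets $T_1,\dots,T_N$, and $\Gamma(\emptyset)=0$.
The form of $\Gamma$, an entropy plus a local width, is borrowed from Mourtada's description of the minimax regret of Gaussian models \cite{mourtada}.
The functional $\Gamma$ is monotone, and it is at most each of $W(T)$, $\sqrt k\,g(T)$ and the log-cardinality of $T$.

Let $P^\star$ be the true law of the data. It may be any distribution on the range of $O$.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C>0$ with the following property.
Let the observation scheme, $\cZ$ and $P^\star$ be arbitrary, and let $\tau_\star\ge1$ satisfy
\begin{equation}\label{eq:fixed}
\Gamma\big(\{Z\in\cZ: H(P^\star,P_Z)\le\tau\}\big)\le c_0\tau\qquad\text{for all }\tau\ge\tau_\star .
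\end{equation}
\begin{enumerate}
\item[(a)] For each $\tau\ge\tau_\star$, with probability at least $1-Ce^{-\tau/8}$,
\[
H(P^\star,P_Z)\le\max\Big\{\tau,\ 8\log\frac{P^\star(O)}{P_Z(O)}\Big\}\qquad\text{for all }Z\in\cZ .
\]
Moreover, $\E H(P^\star,P_{\hat Z})\le 8\inf_{Z\in\cZ}K(P^\star,P_Z)+C\tau_\star$.
\item[(b)] Suppose that $P^\star=P_{Z^\star}$ with $Z^\star\in\cZ$. Then, for $\tau\ge\tau_\star$,
\[
\mathbb P\Big\{D(Z^\star,\hat Z)>\frac{\kappa\tau}{n}\Big\}\le Ce^{-\tau/8}
\qquad\text{and}\qquad
\E D(Z^\star,\hat Z)\le\frac{C\kappa\tau_\star}{n}
\]
in each of two cases.
For lists, if every difference $Z-Z^\star$ with $Z\in\cZ$ meets the condition of Theorem \ref{thm:lists}, one can take $\kappa=\kappa(\Delta)$.
For $\eta$-regular ratings, if $\sup_{Z\in\cZ}\|Z\|_\infty\le b$, one can take $\kappa$ depending only on $b$ and $\eta$.
\end{enumerate}
\end{theorem}

Part (a) is uniform in $Z$, so it also applies to approximate solutions of \eqref{eq:mle}.
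The choice $\tau_\star=1+\Gamma(\cZ)/c_0$ is always admissible, and it already improves \eqref{eq:wu}.
In the corollaries we assume $P^\star=P_{Z^\star}$ with $Z^\star\in\cZ$.

\begin{corollary}\label{cor:global}
For $\eta$-regular ratings with any missing pattern, and any class with entries bounded by $b$,
\[
\E D(Z^\star,\hat Z)\lesssim_{b,\eta}\frac{\sqrt k}{n}\,g(\cZ).
\]
\end{corollary}

Larger gains come from covering and localization.
We turn to the simple and the personalized ranking settings of \cite{wu}.

\begin{corollary}\label{cor:param}
Let $\log\phi$ be $1$-Lipschitz, and let the matrices in $\cX$ have entries bounded by $b\ge1$.
Suppose that they lie in a subspace of dimension $s\ge1$ and put $d=s$, or that they have rank at most $r\ge1$ and put $d=r(n+m)$.
\begin{enumerate}
\item[(i)] For every observation scheme, $\E H(P_{Z^\star},P_{\hat Z})\le Cd\log(bnm)$.
For $\eta$-regular ratings, $\E D(Z^\star,\hat Z)\lesssim_{b,\eta}d\log(nm)/n$.
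\item[(ii)] Let $\phi=\exp$, and let the ratings be $\eta$-regular with $k_i\ge\eta m_i$. In the low rank case assume also that $\Omega_i=[m]$. Then $\E D(Z^\star,\hat Z)\lesssim_{b,\eta}d/n$.
\end{enumerate}
\end{corollary}

The next corollary treats the estimator from which SQL-Rank is derived, which uses a sigmoid link, a nuclear norm constraint and tied ratings.
Write $\mathcal R(\cZ)=\inf_{\tilde Z}\sup_{Z^\star\in\cZ}\E D(Z^\star,\tilde Z)$, where the infimum is over all estimators with values in $\cZ$.

\begin{corollary}\label{cor:nuc}
Let $\log\phi(x)=1/(1+e^{-x})$ and $\cX=\{X:\|X\|_*\le\rho\}$. For $\eta$-regular ratings,
\[
\E D(Z^\star,\hat Z)\lesssim_\eta\frac{1+\rho\sqrt{n+m}}{n}.
\]
If also $\Omega_i=[m]$ and $k_i\ge\eta m$ for all $i$, and $1\le\rho/\sqrt{n+m}\le\min\{n,m\}$, then $\mathcal R(\cZ)\asymp_\eta\rho\sqrt{n+m}/n$.
\end{corollary}

For example, take $n\ge m$ and $\rho=\sqrt{n+m}$.
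The risk is then bounded by a constant.
On the other hand $g(\cZ)\ge cn$, as we check in the proof, so \eqref{eq:wu} gives no better than $\sqrt m\log m$.
The upper bound also holds for subsets of the nuclear norm ball.
For factors of bounded Frobenius norm it gives $\sqrt{n+m}/n$, in place of the rate $\sqrt{rm/n}\,\log m$ in \cite[Corollary 2]{wu}.

Finally, Theorem \ref{thm:main} is precise enough to give the minimax rate of every bounded convex class.
Distances are now measured in $|\cdot|$.
Let $\mathcal M(\delta)$ be the largest number of points of $\cZ$ that have pairwise distances above $\delta/2$ and lie in a ball of radius $\delta$ centered in $\cZ$.

\begin{corollary}\label{cor:minimax}
Let $\cZ$ be convex with entries bounded by $b$, and let the data be $\eta$-regular ratings.
Put $\delta_\star=\sup\{\delta\ge0:\log\mathcal M(\delta)\ge\delta^2\}$. Then
\[
\mathcal R(\cZ)\asymp_{b,\eta}\delta_\star^2/n,
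\]
and maximum likelihood over a maximal $4\delta_\star$-separated subset of $\cZ$ attains this rate.
\end{corollary}

The same local entropy equation gives the minimax rate in the Gaussian sequence model \cite{neykov}.
Corollary \ref{cor:minimax} allows any missing pattern, and it includes implicit feedback with a single click per user.

\section{Examples}

We now show that three features of the theory cannot be removed.
The first two examples use one formula.
If item $j$ has position $t$ in a complete ranking $\pi$ of $[m]$, then for all $x\in\R$,
\begin{equation}\label{eq:spike}
\log\frac{P_0(\pi)}{P_{xe_j}(\pi)}=\sum_{u=1}^{t}\log\Big(1+\frac{e^x-1}{m-u+1}\Big)-x .
\end{equation}

\subsection{Optimality of the dependence on the range}

Let $\Delta$ be large and $m=\lceil e^\Delta\rceil$.
Take complete rankings, $Z^\star=0$, and the class of matrices whose rows all lie in $\{0,\Delta e_1,\dots,\Delta e_m\}$.
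Since $\Gamma(\cZ)\le n\log(m+1)$, we can take $\tau_\star\le Cn\Delta$.

For $x=\Delta$, the right side of \eqref{eq:spike} increases with $t$ and is negative at $t=1$.
Hence $\hat Z_i=\Delta e_j$, where $j$ is the top item of user $i$.
Averaging \eqref{eq:spike} over a uniform position $t$ gives, for every outcome,
\[
D(Z^\star,\hat Z)\ge\frac m2\log\Big(1+\frac{e^\Delta-1}{m}\Big)-\Delta\ \ge\ ce^\Delta\ \ge\ c'\,\frac{\kappa(\Delta)\tau_\star}{n}.
\]
So the order of $\kappa(\Delta)$ is optimal in Theorem \ref{thm:main}(b), and therefore also in Theorem \ref{thm:lists}.

\subsection{Failure of the Gaussian width}

Let $n=2$ and let $m$ be large. Take complete rankings and $Z^\star=0$.
Let $v$ be the indicator vector of $q=\lfloor\frac18\log m\rfloor$ items.
The class consists of $0$ and the $m$ matrices with rows $v$ and $-e_j$.
Here $\Delta=1$, and the Gaussian width is $O(\sqrt{\log m})$.

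If $j$ is the last item of the second user, then \eqref{eq:spike} with $x=-1$ and $t=m$ is at most $1-\frac12\log m$.
For the first user, $K(P_0,P_v)\le q$ by \eqref{eq:clockKL} below.
By \eqref{eq:pospart} and Markov's inequality, that user's log-likelihood ratio is at most $2(q+1)$ with probability at least $\frac12$.
On this event the sum of the two ratios is negative, so $\hat Z\ne0$.
Theorem \ref{thm:ties} then gives $D(Z^\star,\hat Z)\ge c\log m$.
Thus Theorem \ref{thm:main} is false if $\Xi$ is taken to be Gaussian.

\subsection{Irregular ties}

Let one user reveal only the last of $m=2q$ items, with $q\ge4$.
Under $P$ all weights equal $1$, and under $Q$ the first $q$ weights equal $2$.
By symmetry, the half containing the last item is a sufficient statistic.
The first half has probability $\frac12$ under $P$, and under $Q$ it has probability at most
\[
q\int_0^\infty2e^{-2u}(1-e^{-u})^q\,du=\frac{2q}{(q+1)(q+2)}\le\frac2q .
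\]
Hence $K(P,Q)\ge\frac12\log(q/2)-\log2$, whereas $H(P,Q)\le\log2$.
Theorem \ref{thm:ties} therefore needs a condition on the ties, although Theorem \ref{thm:main}(a) does not.

\section{Conclusions}

We have replaced the global chaining bound for listwise maximum likelihood by a local one.
It holds for every class, covers ties and missing data, and yields minimax rates.
For lists, its dependence on the range of the score differences has the optimal order.
The results concern the exact likelihood \eqref{eq:mle}, and not the surrogate objective or the stochastic gradient iterates of SQL-Rank.
For irregular ties, our risk bound is in the Bhattacharyya divergence only.

\appendix
\section{Supplement to ``Local Chaining for Listwise Ranking''}

\subsection{Known results used in the proofs}

Put $\psi(x)=e^x-1-x$.
The KL divergence from the exponential law of rate $\lambda$ to that of rate $\lambda e^x$ is $\psi(x)$.
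Since the data are a function of the clocks, for one user we have
\begin{equation}\label{eq:clockKL}
K(P_z,P_{z+h})\le\sum_j\psi(h_j).
\end{equation}
For any laws $P,Q$, Markov's inequality gives $P\{\log(P/Q)<-x\}\le e^{-x}$. Therefore
\begin{equation}\label{eq:pospart}
\E_P\big(\log(P/Q)\big)_+\le K(P,Q)+1 .
\end{equation}
If $p\le e^\Delta q$ pointwise, then \cite[Lemma 7.23]{massart} states that
\begin{equation}\label{eq:bm}
K(p,q)\le(4+2\Delta)\Big(1-\sum_j\sqrt{p_jq_j}\Big).
\end{equation}
We also use the following results, in which $\xi$ has independent Laplace coordinates.
\begin{enumerate}
\item[(F1)] \emph{Minoration} (\cite{talagrand,latala97}, with the moment formula of \cite{gluskin}).
There is an absolute constant $L_0$ with the following property. If $p\ge2$, and $T$ is a finite set of at least $e^p$ points with $\sqrt p\,\|u-v\|_2+p\|u-v\|_\infty\ge A$ for all distinct $u,v\in T$, then $\E\max_{u\in T}\langle\xi,u\rangle\ge A/L_0$.
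\item[(F2)] \emph{Concentration} (the modified logarithmic Sobolev inequality of \cite{bobkov}, with Herbst's argument).
If $f$ is Lipschitz, with $\|\nabla f\|_\infty\le\frac12$ and $\|\nabla f\|_2\le\sigma$ almost everywhere, then $\log\E e^{f(\xi)}\le\E f(\xi)+C\sigma^2$.
\item[(F3)] \emph{Dudley's tail bound} \cite[Theorem 8.1.6]{vershynin}.
Let $S$ be a random linear form with $\E e^{S(u)}\le e^{\|u\|^2/2}$ for all $u$, where $\|\cdot\|$ is any norm. With probability at least $1-2e^{-x^2}$,
\[
\sup_{u,v\in T}S(u-v)\le C\int_0^\infty\sqrt{\log\mathcal N(\epsilon,T,\|\cdot\|)}\,d\epsilon+Cx\operatorname{diam}T .
\]
\item[(F4)] \emph{Contraction and operator norm} \cite{lt,latala05}.
Applying a $1$-Lipschitz function to each coordinate of the points of $T$ does not increase $\E\sup_{u\in T}\langle\xi,u\rangle$.
Also, $\E\|\Xi\|_{\rm op}\le C\sqrt{n+m}$.
\item[(F5)] \emph{The lemmas of Assouad and Birg\'e} (\cite[Theorem 2.12]{tsybakov} and \cite[Corollary 2.18]{massart}).
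If laws indexed by $\{\pm1\}^I$ have KL divergence at most $1$ between neighbors, then every estimator of the index has worst-case expected Hamming error at least $c|I|$.
If $N\ge2$ laws have pairwise KL divergences at most $\frac12\log N$, then every test between them has worst-case error probability at least $c$.
\end{enumerate}

\subsection{Proofs in Theory section}

By additivity, it suffices to prove Theorems \ref{thm:lists} and \ref{thm:ties} for one user.
Denote the two score vectors by $z$ and $z+h$, and put $\lambda_j=e^{z_j}$.
Let $p_R$ and $q_R$ be the two laws of a single draw from $R$.
Let $K_t(R)$ be the KL divergence between the two laws of the first $\min\{t,|R|\}$ draws from $R$. It is zero if $t=0$ or $R=\emptyset$.
The chain rule reads
\begin{equation}\label{eq:chain}
K_t(R)=K_1(R)+\sum_{j\in R}p_R(j)\,K_{t-1}(R\setminus j).
\end{equation}
We have $K_1(R)=\log\sum_jp_R(j)e^{h_j}-\sum_jp_R(j)h_j$. Hence
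\begin{equation}\label{eq:F}
F(R):=\Big(\sum_{j\in R}\lambda_j\Big)K_1(R)=\min_{a\in\R}\sum_{j\in R}\lambda_j\,\psi(h_j-a),
\end{equation}
where the minimum is attained at $a=\log\sum_jp_R(j)e^{h_j}$. We set $F(\emptyset)=0$.

\begin{lemma}\label{lem:delete}
If $\max h-\min h\le\Delta$, then for all $t\ge1$ and $j\in R$,
\[
0\le K_t(R)-K_{t-1}(R\setminus j)\le e^\Delta-1 .
\]
\end{lemma}

\begin{proof}
By the clock representation, deleting $j$ from a ranking of $R$ gives a ranking of $R\setminus j$ with the correct law, under either score vector.
The first $t$ positions of the former determine the first $t-1$ positions of the latter.
This proves the lower bound.

For the upper bound, run clocks $Y_l$ with rates $\lambda_l$.
Let $R(u)=\{l\in R:Y_l>u\}$, and let $\sigma_t(R)$ be the $t$-th smallest clock in $R$, or $\infty$ if $|R|<t$.
Given that the set $R'$ remains after a draw, the wait until the next draw has mean $1/\sum_{l\in R'}\lambda_l$.
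So \eqref{eq:chain} gives
\[
K_t(R)=\E\int_0^{\sigma_t(R)}F(R(u))\,du .
\]
The minimizer in \eqref{eq:F} lies in $[\min h,\max h]$, and $\psi\le\psi(\Delta)$ on $[-\Delta,\Delta]$.
Using the minimizer for a nonempty set $A$ as a candidate for $A\cup\{j\}$ gives
\[
F(A\cup\{j\})\le F(A)+\lambda_j\psi(\Delta).
\]
This also holds for $A=\emptyset$, because $F(\{j\})=0$.
Since $F\ge0$ and $\sigma_t(R)\le\sigma_t(R\setminus j)$,
\[
K_t(R)\le\E\int_0^{\sigma_t(R\setminus j)}F(R(u)\setminus j)\,du+\psi(\Delta)\,\lambda_j\E Y_j=K_t(R\setminus j)+\psi(\Delta).
\]
Finally, $p_A\le e^\Delta q_A$ for every $A$, so one further draw adds at most $\Delta$ to the divergence.
Thus $K_t(R\setminus j)\le K_{t-1}(R\setminus j)+\Delta$, and $\psi(\Delta)+\Delta=e^\Delta-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lists}]
Put $M=e^\Delta-1$, $\nu=1/(4+2\Delta)$ and $a=1/\kappa(\Delta)$, so that $e^{3aM}=1+\nu M$.
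By convexity,
\begin{equation}\label{eq:chord}
e^{3ax}\le1+\nu x\qquad(0\le x\le M).
\end{equation}
Let $A_t(R)$ be the affinity $\sum\sqrt{PQ}$ between the two laws that define $K_t(R)$.
We show by induction on $t$ that $A_t(R)\le e^{-aK_t(R)}$, which is the assertion.
The cases $t=0$ and $R=\emptyset$ are trivial.

Write $p=p_R$, $q=q_R$ and $\delta_j=K_t(R)-K_{t-1}(R\setminus j)$.
Lemma \ref{lem:delete} gives $\delta_j\in[0,M]$, and \eqref{eq:chain} gives $\sum_jp_j\delta_j=K_1(R)$.
By the induction hypothesis,
\[
A_t(R)=\sum_j\sqrt{p_jq_j}\,A_{t-1}(R\setminus j)\le e^{-aK_t(R)}\sum_j\sqrt{p_jq_j}\,e^{a\delta_j}.
\]
H\"older's inequality with three equal exponents, followed by \eqref{eq:bm} and \eqref{eq:chord}, gives
\[
\Big(\sum_j\sqrt{p_jq_j}\,e^{a\delta_j}\Big)^3
\le\Big(\sum_j\sqrt{p_jq_j}\Big)\Big(\sum_jq_j\Big)\Big(\sum_jp_je^{3a\delta_j}\Big)
\le\big(1-\nu K_1(R)\big)\big(1+\nu K_1(R)\big)\le1 .
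\]
This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ties}]
In this proof $c$ and $C$ depend on $b$ and $\eta$, and we write $m,k$ for $m_i,k_i$.
We may assume $k\ge1$.
Let $w$ be $h$ minus its mean, so that $\|w\|_\infty\le4b$.
Since $2H\le K$, we need only an upper bound on $K$ and a lower bound on $H$.

\emph{Upper bound.}
If $k>m/2$, then \eqref{eq:clockKL} gives $K\le\sum_j\psi(w_j)\le C\|w\|_2^2$.
If $k\le m/2$, each of the first $k$ draws is made from a set $R$ with $|R|\ge m/2$.
For such a set, \eqref{eq:F} gives $K_1(R)\le\sum_jp_R(j)\psi(w_j)\le C\|w\|_2^2/m$.
The ratings are a function of these $k$ draws.
In both cases $K\le C(k/m)\|w\|_2^2$.

\emph{Choice of a cut.}
We claim that some block ends at a position $\ell$ with
\[
\eta k/2\le\ell\le(1-\eta/2)m .
\]
If $k\le(1-\eta/2)m$, take $\ell=k$.
Otherwise, consider the first block that ends beyond position $(1-\eta/2)m$.
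It is not the lowest block, so it has at most $(1-\eta)m$ items.
The number $\ell$ of items above it therefore lies in $(\eta m/2,(1-\eta/2)m]$.

The set $A$ of the top $\ell$ items is a function of the ratings.
Put
\[
G=\sum_{j\in A}w_j,\qquad v=\frac{\ell}{m}\|w\|_2^2 .
\]
We show that the two means of $G$ differ by at least $cv$, and that its fluctuations have variance of order at most $v$.

\emph{The mean of $G$.}
Consider any scores $x\in[-b,b]^m$, with rates $\mu_j=e^{x_j}$, and let $\iota_j(x)=\mathbb P_x\{j\in A\}$.
Fix $l\ne j$. Let $\alpha$ and $\beta$ be the $(\ell-1)$-th and $\ell$-th smallest of the other $m-2$ clocks, with $\alpha=0$ if $\ell=1$ and $\beta=\infty$ if $\ell=m-1$.
Almost surely, $j\in A$ exactly when $Y_j<\alpha$ or $\alpha<Y_j<\min\{\beta,Y_l\}$. Hence
\[
\iota_j(x)=\E\Big[1-e^{-\mu_j\alpha}+\int_\alpha^\beta\mu_je^{-(\mu_j+\mu_l)u}\,du\Big].
\]
The law of $(\alpha,\beta)$ does not involve $x_l$, so
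\[
\frac{\partial\iota_j}{\partial x_l}=-a_{jl},\qquad a_{jl}=a_{lj}:=\mu_j\mu_l\,\E\int_\alpha^\beta ue^{-(\mu_j+\mu_l)u}\,du .
\]

To bound $a_{jl}$, write the first $\ell$ spacings of the other clocks as $E_t/\Lambda_t$.
Here the $E_t$ are independent standard exponentials, and $\Lambda_t$ is the total rate remaining before the $t$-th of these clocks rings.
We have $\Lambda_t\le e^bm$ for all $t$, and $\Lambda_t\ge e^{-b}(m-\ell)\ge cm$ for $t<\ell$.
The event
\[
\frac{\ell-1}{2}\le\sum_{t<\ell}E_t\le2(\ell-1),\qquad E_\ell\ge1
\]
has positive probability for every $\ell$, and this probability tends to $1/e$ as $\ell\to\infty$. So it is bounded below by an absolute constant.
On this event, $e^{-b}(\ell-1)/(2m)\le\alpha\le C$ and $\beta\ge\alpha+e^{-b}/m$.
Integrating over $[\alpha,\alpha+e^{-b}/m]$ gives $a_{jl}\ge c\ell/m^2$.

Invariance under a common shift of the scores gives $\partial\iota_j/\partial x_j=\sum_{l\ne j}a_{jl}$.
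The segment from $z$ to $z+h$ stays in $[-b,b]^m$, and along it
\[
\frac{d}{dt}\E_{z+th}G=\sum_{j<l}a_{jl}(w_j-w_l)^2\ge\frac{c\ell}{m^2}\cdot m\|w\|_2^2 .
\]
Thus $\E_{z+h}G-\E_zG\ge cv$.

\emph{The fluctuations of $G$.}
We use a martingale and a coupling through the clocks; see \cite{benhamou} for related concentration bounds.
Fix $x\in[-b,b]^m$.
For $|R|=m-\ell+t$, let $V_t(R)$ be the expected sum of $w$ over the first $t$ draws from $R$.
The top $t$ items of $R$ are the top $t-1$ items of $R\setminus j$ together with one more item, which is either $j$ or the $t$-th item of $R\setminus j$.
The latter is drawn from a set of $m-\ell\ge\eta m/2$ items, so it takes each value with probability at most $C/m$.
Therefore
\[
|V_t(R)-V_{t-1}(R\setminus j)|\le|w_j|+C\|w\|_1/m\le|w_j|+C\|w\|_2/\sqrt m .
\]
Reveal the $\ell$ draws in order.
When $j$ is drawn from $R$, the Doob martingale of $G$ changes by $w_j+V_{t-1}(R\setminus j)-V_t(R)$.
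This increment is at most $2|w_j|+C\|w\|_2/\sqrt m\le C$ in absolute value.
Each $j$ is drawn with conditional probability at most $C/m$, so the conditional variance is at most $C\|w\|_2^2/m$.
Since $e^u\le1+u+Cu^2$ on bounded intervals, we obtain
\[
\log\E_xe^{y(G-\E_xG)}\le Cy^2v\qquad(|y|\le1).
\]

\emph{Conclusion.}
By the Cauchy--Schwarz inequality, for $0<y\le1$,
\[
e^{-H}\le\big(\E_ze^{yG}\;\E_{z+h}e^{-yG}\big)^{1/2}\le\exp(-cyv+Cy^2v).
\]
Taking $y$ to be a small constant gives $H\ge cv\ge c(k/m)\|w\|_2^2$.
\end{proof}

The next lemma cuts a set into pieces, on each of which the likelihood is controlled by that of one member.
The expectation is taken under that member and not under $P^\star$.
This is why no assumption on $P^\star$ or on the size of the scores is needed.

\begin{lemma}\label{lem:cover}
Every nonempty set $T$ with $\Gamma(T)<\infty$ is a union of sets $T_1,\dots,T_N$, with points $Z_a\in T_a$, such that
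\[
\log N+\max_a\log M_a\le C_1(\Gamma(T)+1),\qquad
M_a:=\E_{Z_a}\sup_{Z\in T_a}\Big(\frac{P_Z(O)}{P_{Z_a}(O)}\Big)^2\ge1 ,
\]
where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Take a cover that attains $\Gamma(T)$ within $1$, intersect its members with $T$, and treat each nonempty intersection separately.
Since $W$ and $g$ are monotone, it suffices to prove the lemma with $\Gamma(T)$ replaced by $W(T)$, and with $\Gamma(T)$ replaced by $\sqrt k\,g(T)$.

\emph{The Laplace width.}
Let $W=W(T)$ and $p=2+4L_0W$.
Measure the distance between $Z$ and $Z'$ by $\sqrt p\,\|(Z-Z')^\circ\|_F+p\|(Z-Z')^\circ\|_\infty$.
By (F1), a subset of $T$ with pairwise distances above $L_0W$ has fewer than $e^p$ points.
Let $Z_1,\dots,Z_N$ be a maximal such subset, and let $T_a$ consist of the points of $T$ within distance $L_0W$ of $Z_a$.
Then $\log N\le p$. For $Z\in T_a$, the matrix $U=(Z-Z_a)^\circ$ satisfies
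\begin{equation}\label{eq:small}
\|U\|_\infty\le\tfrac14,\qquad\|U\|_F^2\le L_0W/4 .
\end{equation}

Run the clocks with scores $Z_a^\circ$, and let $E_{ij}$ be $Y_{ij}$ multiplied by its rate.
The $E_{ij}$ are independent standard exponentials, whatever the scores are.
The likelihood ratio of the clocks for $Z^\circ$ against $Z_a^\circ$ is
\[
\exp\sum_{i,j}\big(U_{ij}-E_{ij}(e^{U_{ij}}-1)\big)\le\exp\langle\mathbf 1-E,U\rangle .
\]
The ratio $P_Z(O)/P_{Z_a}(O)$ is the conditional expectation of the left side given $O$.
If $E'$ is an independent copy of $E$, then $\mathbf 1-E=\E[E'-E\mid E]$, and $E'-E$ has the law of $\Xi$.
Two applications of Jensen's inequality give
\[
M_a\le\E e^{f(\mathbf 1-E)}\le\E e^{f(\Xi)},\qquad f(x):=2\sup_{Z\in T_a}\langle x,(Z-Z_a)^\circ\rangle .
\]
By \eqref{eq:small}, $\|\nabla f\|_\infty\le\frac12$ and $\|\nabla f\|_F^2\le L_0W$ almost everywhere.
Also $\E f(\Xi)\le2W$.
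So (F2) gives $\log M_a\le CW$.

\emph{The entropy integral.}
Let $\gamma=\sqrt k\,g(T)$. If $\gamma=0$, then $T$ is a single point, so assume $\gamma>0$ and put $\epsilon=\sqrt{\gamma/k}$.
Covering numbers decrease with the radius, so
\[
\log\mathcal N(\epsilon,T,\|\cdot\|_{\infty,2})\le g(T)^2/\epsilon^2=\gamma .
\]
Let the $T_a$ be the intersections of $T$ with the balls of a minimal cover, and choose any $Z_a\in T_a$.

Let $p_{it}$ be the conditional law of the $t$-th draw of user $i$ under $Z_a$, and define the random linear form
\[
S(U)=\sum_i\sum_{t\le\min\{k,m_i\}}\Big(U_{i,\Pi_{it}}-\sum_jp_{it}(j)U_{ij}\Big).
\]
The likelihood ratio of the first $k$ positions, for $Z_a+U$ against $Z_a$, is
\[
\prod_{i,t}\frac{\exp(U_{i,\Pi_{it}})}{\sum_jp_{it}(j)e^{U_{ij}}}\le e^{S(U)},
\]
by Jensen's inequality in each denominator.
Conditioning on $O$ as before gives
\[
M_a\le\E\exp\Big(2\sup_{Z\in T_a}S(Z-Z_a)\Big).
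\]
The terms of $S(U)$ are martingale differences, and those of user $i$ have conditional range at most $2\|U_i\|_\infty$.
Hoeffding's lemma gives $\E e^{S(U)}\le\exp(k\|U\|_{\infty,2}^2/2)$.
By (F3), the supremum exceeds $C(\gamma+x\sqrt\gamma)$ with probability at most $2e^{-x^2}$.
Integrating this tail gives $\log M_a\le C(\gamma+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We combine Lemma \ref{lem:cover} with the usual peeling argument for likelihood ratios \cite{wongshen,vandegeer}.
Write $H(Z)=H(P^\star,P_Z)$ and $L(Z)=\log(P^\star(O)/P_Z(O))$, and set $c_0=1/(8C_1)$.

Fix $t\ge\tau_\star$, and suppose that the shell $T=\{Z\in\cZ:t<H(Z)\le2t\}$ is nonempty.
By \eqref{eq:fixed}, $\Gamma(T)\le2c_0t$.
Apply Lemma \ref{lem:cover} to $T$, and put $P_a=P_{Z_a}$ and $\varrho_a=\sup_{Z\in T_a}P_Z/P_a$.
H\"older's inequality gives
\[
\E\sup_{Z\in T_a}e^{-L(Z)/2}=\sum_o\sqrt{P^\star P_a\varrho_a}
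\le\Big(\sum_o(P^\star)^{2/3}P_a^{1/3}\Big)^{3/4}\Big(\sum_oP_a\varrho_a^2\Big)^{1/4}.
\]
The last sum is $M_a$. A second use of H\"older's inequality gives
\[
\sum_o(P^\star)^{2/3}P_a^{1/3}=\sum_o\big(\sqrt{P^\star P_a}\big)^{2/3}(P^\star)^{1/3}\le e^{-2H(Z_a)/3}.
\]
Each $Z_a$ lies in the shell, so $H(Z_a)>t$. Summing over $a$,
\[
\E\sup_{Z\in T}e^{-L(Z)/2}\le\exp\big(-t/2+C_1(2c_0t+1)\big)=e^{C_1}e^{-t/4}.
\]
By Markov's inequality, outside an event of probability $e^{C_1}e^{-t/8}$, every $Z\in T$ has $L(Z)>t/4\ge H(Z)/8$.
Take a union bound over $t=2^j\tau$ for $j\ge0$.
Since $\tau\ge1$, the probabilities sum to at most $Ce^{-\tau/8}$.
This proves the first claim of (a).

It follows that $V=\sup_{Z\in\cZ}\big(H(Z)-8L(Z)_+\big)$ satisfies $\E V_+\le\tau_\star+C$.
For each fixed $Z\in\cZ$ we have $L(\hat Z)\le L(Z)$, and so $H(\hat Z)\le V+8L(Z)_+$.
Taking expectations and using \eqref{eq:pospart} proves the second claim.

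In (b), $L(\hat Z)\le L(Z^\star)=0$, so $H(\hat Z)\le\tau$ on the event in (a).
Theorem \ref{thm:lists} or Theorem \ref{thm:ties} gives $nD(Z^\star,\hat Z)\le\kappa H(\hat Z)$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:global}]
Put $\gamma=\sqrt k\,g(\cZ)$.
If $\gamma\ge1$, apply Theorem \ref{thm:main}(b) with $\tau_\star=1+\gamma/c_0$.

Suppose that $\gamma<1$.
At least two balls are needed to cover $\cZ$ at any radius below half its diameter. So the diameter in $\|\cdot\|_{\infty,2}$ is at most $2g(\cZ)/\sqrt{\log2}$.
By Hoeffding's lemma, each draw of user $i$ contributes at most $\|Z_i-Z_i^\star\|_\infty^2/2$ to the KL divergence.
Hence, for every $Z\in\cZ$,
\[
nD(Z^\star,Z)\le\frac k2\|Z-Z^\star\|_{\infty,2}^2\le3\gamma^2\le3\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:param}]
Multiplying $\phi$ by a constant, we may assume $\log\phi(0)=0$, so that the entries of $Z$ are bounded by $b$.
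We may also assume $r\le\min\{n,m\}$.

(i) We cover $\cX$ in the entrywise maximum norm at radius $\epsilon=1/(nm)$.
In the subspace case, a volume bound shows that $(1+2b/\epsilon)^s$ balls suffice.
In the low rank case, choose among the rows of $X$ a basis of the row space with maximal volume.
Cramer's rule, with padding by zeros if necessary, gives $X=AB$ with $A\in[-1,1]^{n\times r}$ and $B\in[-b,b]^{r\times m}$.
Round the entries of $A$ to within $\epsilon/(2rb)$ and those of $B$ to within $\epsilon/(2r)$.
This shows that $(1+2rb/\epsilon)^{d}$ balls suffice.

The image of each ball under $\log\phi$ lies in a ball of radius $\epsilon$, so its Laplace width is at most $2\epsilon nm=2$.
Thus $\Gamma(\cZ)\le Cd\log(bnm)$, and Theorem \ref{thm:main} applies.

(ii) By Theorem \ref{thm:ties}, every $Z$ in the local set in \eqref{eq:fixed} has $\|(Z-Z^\star)^\circ\|_F\le\delta$, where $\delta\lesssim_{b,\eta}\sqrt\tau$.
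In the subspace case these centered differences lie in a space of dimension at most $s$, so $W\le\delta\sqrt{2s}$.
In the low rank case they equal $(Z-Z^\star)(I-\mathbf 1\mathbf 1^\top/m)$ and have rank at most $2r$.
So $W\le\delta\sqrt{2r}\,\E\|\Xi\|_{\rm op}\le C\delta\sqrt d$ by (F4).
In both cases \eqref{eq:fixed} holds with $\tau_\star\lesssim_{b,\eta}d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nuc}]
Let $\Xi_\Omega$ be $\Xi$ with the missing entries set to zero.
Let $\bar\Xi$ be obtained from $\Xi_\Omega$ by replacing each observed entry in row $i$ by the mean over $\Omega_i$.
Then $\langle\Xi,Z^\circ\rangle=\langle\Xi_\Omega-\bar\Xi,Z\rangle$, and $\bar\Xi$ is the conditional expectation of $\Xi_\Omega$ given its row sums.
Jensen's inequality, symmetry and (F4) give
\[
W(\cZ)\le2\,\E\sup_{Z\in\cZ}\langle\Xi_\Omega,Z\rangle\le2\,\E\sup_{X\in\cX}\langle\Xi_\Omega,X\rangle
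=2\rho\,\E\|\Xi_\Omega\|_{\rm op}\le2\rho\,\E\|\Xi\|_{\rm op}\le C\rho\sqrt{n+m}.
\]
The entries of $Z$ lie in $[0,1]$, so Theorem \ref{thm:main}(b) gives the upper bound.

For the lower bound, let $r=\min\{\lfloor\rho/\sqrt{n+m}\rfloor,\lfloor m/2\rfloor\}$, so that $r\le\rho/\sqrt{n+m}\le3r$.
Let $I=[n]\times[r]$ if $n\ge m$, and $I=[r]\times[\lfloor m/2\rfloor]$ otherwise.
Then $r(n+m)/6\le|I|\le r(n+m)$. For $\omega\in\{\pm1\}^I$, put
\[
X_\omega=\frac12\sum_{(i,a)\in I}\omega_{ia}\,e_i(e_{2a-1}-e_{2a})^\top,\qquad Z_\omega=\log\phi(X_\omega).
\]
The matrix $X_\omega$ has rank at most $r$, so $\|X_\omega\|_*\le\sqrt{r|I|/2}\le\rho$.
By the symmetry of the sigmoid, $Z_\omega^\circ=2\epsilon X_\omega$, where $\epsilon=\log\phi(\frac12)-\frac12\in(0,\frac18]$.
By \eqref{eq:clockKL}, neighbors have KL divergence at most $\psi(2\epsilon)+\psi(-2\epsilon)<1$.

Given an estimator $\tilde Z$, estimate $\omega_{ia}$ by the sign of $\tilde Z_{i,2a-1}-\tilde Z_{i,2a}$.
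Each error contributes at least $2\epsilon^2$ to $\|(\tilde Z-Z_\omega)^\circ\|_F^2$.
By (F5) and Theorem \ref{thm:ties}, some $\omega$ has $n\,\E D(Z_\omega,\tilde Z)\gtrsim_\eta|I|\ge\rho\sqrt{n+m}/18$.

It remains to check the remark after the corollary, where $n\ge m$ and $r=1$.
By the Varshamov--Gilbert bound, there are $e^{cn}$ sign vectors $\omega$ such that any two differ in at least $n/4$ rows.
The corresponding $Z_\omega$ are at least $\epsilon\sqrt n$ apart in $\|\cdot\|_{\infty,2}$. Hence $g(\cZ)\ge cn$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
Constants here depend on $b$ and $\eta$.
By convexity, a packing of a ball can be shrunk towards the center of that ball. So $\mathcal M$ is nonincreasing on $(0,\infty)$.

\emph{Upper bound.}
We have $\mathcal M(\delta)\ge2$ whenever $0<\delta<\operatorname{diam}\cZ$.
If $\delta_\star^2<\log2$, it follows that $\operatorname{diam}\cZ\le\delta_\star$, and by Theorem \ref{thm:ties} every estimator attains the bound.

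Otherwise, put $\epsilon=2\delta_\star\ge1$, and let $\cZ'$ be a maximal subset of $\cZ$ with pairwise distances above $2\epsilon$.
We have $\log\mathcal M(\delta)\le\epsilon^2$ for all $\delta\ge\epsilon$.
Halving the radius $J$ times, we cover the part of $\cZ$ within distance $2^J\epsilon$ of $Z^\star$ by at most $e^{J\epsilon^2}$ balls of radius $\epsilon$.
Each of these contains at most one point of $\cZ'$.
By Theorem \ref{thm:ties},
\[
\Gamma\big(\{Z\in\cZ':H(P_{Z^\star},P_Z)\le\tau\}\big)\le C\epsilon^2\log(2+\tau/\epsilon^2).
\]
So \eqref{eq:fixed} holds for $\cZ'$ with $\tau_\star=C\epsilon^2$.
By maximality and Theorem \ref{thm:ties}, $\min_{Z\in\cZ'}K(P_{Z^\star},P_Z)\le C\epsilon^2$.
Theorem \ref{thm:main}(a), applied to $\cZ'$, gives $\E H\le C\epsilon^2$. Theorem \ref{thm:ties} converts this to the KL divergence.

\emph{Lower bound.}
Assume $\delta_\star>0$, and put $\delta=\delta_\star/2$ and $N=\mathcal M(\delta)$.
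Then $\log N\ge\delta^2$, and in particular $N\ge2$.
Shrink a packing that attains $N$ towards the center of its ball by a factor $\theta\in(0,1)$.
The pairwise distances now lie in $(\theta\delta/2,2\theta\delta]$.
By Theorem \ref{thm:ties}, the pairwise KL divergences are at most $C\theta^2\delta^2$, which is below $\frac12\log N$ for a small constant $\theta$.
Apply (F5) to the test that picks the packing point nearest to $\tilde Z$.
For some packing point $Z^\star$, we have $|\tilde Z-Z^\star|\ge\theta\delta/4$ with probability at least $c$.
Theorem \ref{thm:ties} then gives $n\,\E D(Z^\star,\tilde Z)\ge c\delta_\star^2$.
\end{proof}

\end{document}
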